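\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\IR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bX}{\mathbf X}
\newcommand{\bff}{\mathbf f}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bOmega}{\boldsymbol\Omega}
\newcommand{\one}{\boldsymbol 1}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=(\roman*)}

\title{Decomposition with Monotone B-splines:\\
Sharp MSE Comparisons for General Functions}
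\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone decomposition fits a curve by an increasing spline plus a decreasing
spline, with a penalty of weight $\mu$ on their squared distance. Its known
advantage over ordinary splines is restricted to monotone fits, under a further
condition on the noise or on ties. We remove these restrictions for cubic
splines. For every design, regression function and Gaussian noise level
$\sigma$, the decomposition has strictly smaller mean squared error than least
squares whenever $0<\mu\le 2\sigma^2/s^2$, where $s$ is the distance between the
two monotone parts of the projected truth. The constant $2$ is the best
possible. The proof extends Theobald's range for ridge regression to the square
of an arbitrary norm. For smoothing splines, we give an exact first-order
criterion and an explicit noise threshold for general functions. Finally, we
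show that the decomposition attains the minimax rate over its natural classes,
logarithmic factor included, while every linear smoother loses a polynomial
factor.
\end{abstract}

\section{Introduction}

Consider observations $(x_i,y_i)$, $i=1,\ldots,n$, at fixed design points
$0\le x_1\le\cdots\le x_n\le1$, with
\[
\bfy=\bff+\varepsilon,\qquad \bff=(f(x_1),\ldots,f(x_n)),\qquad
\varepsilon\sim N(0,\sigma^2\bI),\quad\sigma>0 .
\]
Let $B_1,\ldots,B_J$, $J\ge4$, be the cubic B-splines on $[0,1]$ with simple
interior knots and fourfold boundary knots. Put $\bB_{ij}=B_j(x_i)$ and
$\bOmega_{jk}=\int B_j''B_k''$. Following an idea of \citet{chipman},
\citet{wang} estimate $\bff$ by $\bB(\hat\gamma^u+\hat\gamma^d)$, where
$(\hat\gamma^u,\hat\gamma^d)$ solves
\begin{equation}\label{eq:md}
\begin{split}
\min_{\gamma^u,\gamma^d}\ &\|\bfy-\bB(\gamma^u+\gamma^d)\|^2
+\lambda(\gamma^u+\gamma^d)^T\bOmega(\gamma^u+\gamma^d)
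+\mu\|\bB(\gamma^u-\gamma^d)\|^2\\
\text{s.t. }&\gamma^u_1\le\cdots\le\gamma^u_J,\qquad
\gamma^d_1\ge\cdots\ge\gamma^d_J .
\end{split}
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, and we always assume that
$\bB^T\bB+\lambda\bOmega$ is invertible. Write
\[
\hat\gamma=\hat\gamma^u+\hat\gamma^d,\qquad
\MSE(\lambda,\mu)=\bbE\|\bB\hat\gamma-\bff\|^2 .
\]
Thus $\MSE(0,0)$ is the mean squared error of the least squares cubic spline,
and $\MSE(\lambda,0)$ is that of the smoothing spline.

The main theoretical results of \citet{wang}, their Propositions 4 and 6, state
that some monotone decomposition improves on these two splines. Both assume that
$\hat\gamma$ is increasing. The first also needs a large $\sigma$ or the absence
of ties, and the second needs both. Those authors leave general functions as an
open problem. We solve it, with no assumption on the shape of $f$ or of the fit.
We also find the optimal design-free range of $\mu$ for cubic splines, and the
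size of the gain.

Section~\ref{sec:cs} treats cubic splines and contains the main result,
Proposition~\ref{prop:main}. Section~\ref{sec:ss} treats smoothing splines.
Section~\ref{sec:rate} gives matching upper and lower bounds on the risk, and
Section~\ref{sec:disc} lists the limitations. All proofs are in the appendices.

\section{Monotone Decomposition with Cubic Splines}\label{sec:cs}

\subsection{General Functions}

We use the following facts about B-splines \citep{deboor}. They are nonnegative
and sum to one. The tail sums $I_j=\sum_{k>j}B_k$, $1\le j<J$, are
non-decreasing, with $I_j(0)=0$ and $I_j(1)=1$. Finally, $x=\sum_j\xi_jB_j(x)$
for a strictly increasing vector $\xi$.

Let $\bX$ be the $n\times(J-1)$ matrix whose $j$-th column is
$(I_j(x_i))_{i=1}^n$ minus its mean. With
$(\Delta\gamma)_j=\gamma_{j+1}-\gamma_j$, the vector $\bX\Delta\gamma$ is the
centered version of $\bB\gamma$. Define the \emph{discrepancy} of
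$\gamma\in\IR^J$ by
\[
D(\gamma)=\big\|\bX\,|\Delta\gamma|\,\big\| ,
\]
with the absolute value taken entrywise.

\begin{proposition}\label{prop:D}
The function $D$ is a seminorm, and $D(\gamma)\ge\|\bX\Delta\gamma\|$, with
equality if $\gamma$ is monotone. It equals the minimum of
$\|\bB(\gamma^u-\gamma^d)\|$ over all monotone decompositions
$\gamma=\gamma^u+\gamma^d$. Consequently,
\begin{equation}\label{eq:red}
\hat\gamma=\argmin_{\gamma\in\IR^J}\
\|\bfy-\bB\gamma\|^2+\lambda\gamma^T\bOmega\gamma+\mu D(\gamma)^2 .
\end{equation}
\end{proposition}

The penalty is a ridge penalty on monotone vectors, but it is neither quadratic
nor differentiable on the whole space. This matters even when $f$ is monotone.
At $\bfy=-\bfx$, problem \eqref{eq:red} gives
$\Delta\hat\gamma=-\Delta\xi/(1+\mu)$. By continuity, $\hat\gamma$ is strictly
decreasing with positive probability, whatever $f$ is. So the hypothesis that
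$\hat\gamma$ is increasing never holds almost surely, and an unconditional
comparison has to handle every sign pattern of $\Delta\hat\gamma$.

\subsection{MSE Comparisons}

\begin{proposition}\label{prop:main}
Let $\bB$ have full column rank, let $\bff\in\IR^n$ and $\sigma>0$ be arbitrary,
and put $s=D\big((\bB^T\bB)^{-1}\bB^T\bff\big)$.
\begin{enumerate}
\item If $\mu>0$ and $\mu s^2\le2\sigma^2$, then $\MSE(0,\mu)<\MSE(0,0)$.
\item If in addition $\mu\le1$, then
\[
\MSE(0,0)-\MSE(0,\mu)\ge\frac{(J-1)\mu}{4(1+\mu)}\,(2\sigma^2-\mu s^2).
\]
In particular, $\mu=\sigma^2/(\sigma^2+s^2)$ gains at least
$(J-1)\sigma^4/[4(\sigma^2+s^2)]$.
\item The constant $2$ is optimal. For every knot sequence and every $c>2$,
there are a design with distinct points, a spline $f$ and a noise level $\sigma$
such that $\MSE(0,c\sigma^2/s^2)>\MSE(0,0)$.
\end{enumerate}
\end{proposition}

The function $f$ need not be a spline in (i) and (ii), and $J$ is arbitrary.
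Hence the decomposition also beats the cubic spline whose $J$ is chosen by an
oracle. High noise is not needed for an improvement. It lengthens the guaranteed
interval of $\mu$ and raises the guaranteed gain, which agrees with the
simulations of \citet{wang}.

\subsection{General Norms}

\citet{hoerl} proved that a small ridge penalty improves on least squares.
\citet{theobald} showed that the penalty $\mu\|\beta\|^2$ does so, even in the
matrix sense, for all $0<\mu<2\sigma^2/\|\beta\|^2$. Both arguments use the
linearity of the estimator. Among nonlinear estimators, \citet{huang} proved
that the lasso has an interval of improving tuning parameters, and
\citet{oymak} computed the small-noise risk of proximal denoisers. The next
result shows that, for total squared error, Theobald's constant is valid for
every norm in every dimension. We have not found it in the literature.

\begin{proposition}\label{prop:norm}
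Let $\rho$ be any norm on $\IR^p$, let $z\sim N(\theta,\sigma^2\bI)$, and let
$\hat\theta=\argmin_v\|z-v\|^2+\rho(v)^2$. If $\rho(\theta)^2\le2\sigma^2$, then
$\bbE\|\hat\theta-\theta\|^2<p\sigma^2$.
\end{proposition}

The unbiased estimate of the gain given by \citet{stein} takes both signs. Our
proof adds a second mean-zero term, also obtained by integration by parts, after
which the integrand is a sum of nonnegative terms.

\section{Monotone Decomposition with Smoothing Splines}\label{sec:ss}

Fix $\lambda$, and write
\[
\bT=(\bB^T\bB+\lambda\bOmega)^{-1}\bB^T,\qquad \bQ=\bB\bT .
\]
The smoothing spline has coefficients $\bT\bfy$ and fitted values $\bQ\bfy$.
Since $\bQ\one=\one$, the noise condition in Proposition 6 of \citet{wang}
simplifies to
\begin{equation}\label{eq:wang}
\sigma^2(\tr\bQ^2-1)>\bff^T\bQ(\bI-\bQ)\bff .
\end{equation}
That result changes $\lambda$ together with $\mu$. We keep $\lambda$ fixed, so
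that any gain is due to the decomposition alone. Define
\[
F(\bff)=\tfrac12\,\bbE\,D(\bT(\bff+\varepsilon))^2,\qquad
\Gamma=\sigma^2\tr[\bQ\nabla^2F(\bff)]-\bff^T(\bI-\bQ)\nabla F(\bff).
\]
The signal and the design enter the threshold below through
\[
s_1=D(\bT\bff),\quad s_2=D(\bT(\bI-\bQ)\bff),\quad
\nu_0^2=\bbE D(\bT\zeta)^2,\quad \nu_1^2=\bbE D(\bT\bQ^{-1/2}\zeta)^2 ,
\]
where $\zeta\sim N(0,\bI)$. Powers of $\bQ$ are taken on its range and vanish on
its kernel.

\begin{proposition}\label{prop:ss}
Let $\bff\in\IR^n$ and $\sigma>0$ be arbitrary.
\begin{enumerate}
\item As $\mu\downarrow0$,
$\MSE(\lambda,\mu)=\MSE(\lambda,0)-2\mu\Gamma+o(\mu)$. So every small $\mu>0$
improves on the smoothing spline if $\Gamma>0$, and is worse if $\Gamma<0$.
\item We have $\Gamma>0$ whenever
$\sigma>3s_1/\nu_0+\nu_1^2s_2/\nu_0^3$.
\item If $\bT\bff$ is strictly increasing and $\bQ(\bI-\bQ)\bff\ne0$, then
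$\Gamma<0$ for all small $\sigma$.
\end{enumerate}
\end{proposition}

Part (ii) establishes the high-noise advantage for general functions. Part (iii)
shows that, unlike for cubic splines, a small $\mu$ does not help at every noise
level.

\section{Size of the Gain}\label{sec:rate}

\subsection{Related Work}

The seminorm $D$ is a relative of total variation. \citet{mammen} obtained the
rate $n^{-2/3}$ for total variation penalties. \citet{donoho} showed that
wavelet thresholding attains this rate on bounded variation classes, where
linear methods attain only $n^{-1/2}$. \citet{guyader} fitted an increasing plus
a decreasing function by backfitting, without a discrepancy penalty. None of
these results covers \eqref{eq:md}. Our upper bound borrows two standard tools:
thresholding of Haar coefficients, and the subgradient inequality for convex
penalties \citep[see, e.g.,][]{bellec}. Since $D$ charges little for variation
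near the ends of the design, the thresholds here depend on position, and a
logarithm enters the minimax rate. The minimax lower bound uses the classical
hypercube method.

\subsection{Upper and Lower Bounds}

\begin{proposition}\label{prop:oracle}
Let $L=\log_2(2n)$. For every design, knot sequence, $\bff$, $\lambda\ge0$ and
$\mu>0$,
\[
\MSE(\lambda,\mu)\le\min_\gamma\Big\{\|\bff-\bB\gamma\|^2
+\frac\lambda2\gamma^T\bOmega\gamma+2\mu D(\gamma)^2\Big\}
+\sigma^2L\Big(3+\frac{34}{\sqrt\mu}\Big).
\]
In particular,
\begin{equation}\label{eq:gain}
\MSE(\lambda,0)-\inf_{\mu>0}\MSE(\lambda,\mu)\ge\sigma^2\tr\bQ^2
-\tfrac12\bff^T\bQ(\bI-\bQ)\bff-3\sigma^2L-25(\sigma^2Ls_1)^{2/3}.
\end{equation}
\end{proposition}

For cubic splines, the variance $J\sigma^2$ is thus replaced by
$3\sigma^2L+25(\sigma^2Ls)^{2/3}$. For smoothing splines, condition
\eqref{eq:wang} itself yields a strict improvement for general $f$ as soon as
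$\tr\bQ^2\ge6L+50(Ls_1/\sigma)^{2/3}$.

Let $\mathcal F(s)=\{\bB\gamma:D(\gamma)\le s\}$. With $\lambda=0$ and
$\mu=[17\sigma^2L/(2s^2)]^{2/3}$, Proposition~\ref{prop:oracle} gives
\begin{equation}\label{eq:upper}
\sup_{\bff\in\mathcal F(s)}\MSE(0,\mu)\le3\sigma^2L+25(\sigma^2Ls)^{2/3}.
\end{equation}
We now show that this order is optimal when the knots are at quantiles of the
design.

\begin{proposition}\label{prop:lower}
Suppose that each of the $R=J-3$ knot intervals has $m=n/R\ge4$ distinct design
points in its interior. There are absolute constants $c,J_0>0$ such that, if
$J\ge J_0$ and $48\sigma^2\log_2R\le s^2\le\sigma^2R^2$, then
\begin{enumerate}
\item every estimator $\tilde\bff$ satisfies
$\sup_{\bff\in\mathcal F(s)}\bbE\|\tilde\bff-\bff\|^2
\ge c(\sigma^2s\log J)^{2/3}$;
\item every matrix $\bA$ satisfies
$\sup_{\bff\in\mathcal F(s)}\bbE\|\bA\bfy-\bff\|^2\ge c\,\sigma s$.
\end{enumerate}
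\end{proposition}

If $\log n=O(\log J)$, then (i) matches \eqref{eq:upper} up to a constant. Part
(ii) applies to cubic splines with any fixed knots and to smoothing splines with
any fixed $\lambda$. Their worst-case risk exceeds \eqref{eq:upper} by a factor
of order at least $(s/\sigma)^{1/3}/L^{2/3}$. For fixed $\sigma$ and
$s\asymp\sqrt n$, the risk per observation is of order $(\log n/n)^{2/3}$ for
the decomposition, and at least of order $n^{-1/2}$ for these splines.

\section{Discussions}\label{sec:disc}

Monotone decomposition improves on cubic splines for all functions and noise
levels, over an explicit range of $\mu$. It improves on smoothing splines for
all functions once the noise passes an explicit threshold. Some limitations
remain.
\begin{itemize}
\item As in \citet{wang}, the comparisons are for deterministic tuning
parameters, whose good values depend on $f$ and $\sigma$. Cross-validation is
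not analyzed.
\item The constant $2$ is optimal over all designs. For a given design and
function, the interval of improvement can be longer.
\item The threshold in Proposition~\ref{prop:ss}(ii) is only sufficient. The
constants in Proposition~\ref{prop:oracle} are not optimized, so that bound is
informative only for large $\tr\bQ^2$.
\end{itemize}

\appendix

\section{Preliminaries and Proof of Proposition \ref{prop:D}}

Two standard facts are used throughout. First, if $\rho$ is a seminorm, then
$\partial(\rho^2/2)(v)=\rho(v)\,\partial\rho(v)$. Every $g$ in this set
therefore satisfies
\begin{equation}\label{eq:sub}
g^Tv=\rho(v)^2,\qquad |g^Tv'|\le\rho(v)\rho(v')\quad\text{for all }v'.
\end{equation}
Second, Stein's identity \citep{stein} states that
$\bbE[(z-\theta)^Th(z)]=\sigma^2\,\bbE\operatorname{div}h(z)$ for
$z\sim N(\theta,\sigma^2\bI)$ and Lipschitz $h$.

\begin{proof}[Proof of Proposition \ref{prop:D}]
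The columns of $\bX$ are non-decreasing and centered. By Chebyshev's sum
inequality, which \citet{wang} use in the monotone case, all entries of
$\bM=\bX^T\bX$ are nonnegative. Hence $|b|\le b'$ entrywise implies
$\|\bX b\|\le\|\bX b'\|$. This gives $D(\gamma)\ge\|\bX\Delta\gamma\|$, and
equality is clear for monotone $\gamma$. Applied to
$|\Delta\gamma+\Delta\gamma'|\le|\Delta\gamma|+|\Delta\gamma'|$, it also gives
the triangle inequality for $D$.

The monotone decompositions of $\gamma$ are exactly $\gamma^u=(\gamma+v)/2$,
$\gamma^d=(\gamma-v)/2$ with $\Delta v\ge|\Delta\gamma|$. For such $v$,
\[
\|\bB v\|^2=(\one^T\bB v)^2/n+\|\bX\Delta v\|^2\ge D(\gamma)^2 .
\]
Equality is attained by taking $\Delta v=|\Delta\gamma|$ and shifting $v$ by a
constant so that $\one^T\bB v=0$. Minimizing \eqref{eq:md} over $v$ first gives
\eqref{eq:red}, whose objective is strictly convex.
\end{proof}

\section{Proof of Proposition \ref{prop:norm}}\label{app:norm}

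\begin{proof}
The map $z\mapsto\hat\theta$ is positively homogeneous, so we may assume
$\sigma=1$. Put
\[
\varepsilon=z-\theta,\qquad r=z-\hat\theta,\qquad u=\rho(\hat\theta),\qquad
u_0=\rho(\theta).
\]
The map $z\mapsto r$ is 1-Lipschitz and is the gradient of a convex function
\citep{moreau}. Its Jacobian $\bH$ therefore exists almost everywhere, is
symmetric, and satisfies $0\preceq\bH\preceq\bI$. Homogeneity gives $\bH z=r$.
The optimality condition is $r\in\partial(\rho^2/2)(\hat\theta)$, so by
\eqref{eq:sub},
\begin{equation}\label{eq:w}
w:=r^Tz=\|r\|^2+u^2,\qquad r^T\varepsilon=w-r^T\theta\ge w-u_0u .
\end{equation}
If $r=0$, then $u=0$ and $z=0$. For $z\ne0$ we may thus define
\[
q=\frac{\|r\|^2}{w}\in(0,1],\qquad \bH_0=\bH-\frac{rr^T}{w},\qquad
\eta=\tr\bH_0=\tr\bH-q .
\]
Note that $(1-q)w=u^2$. For every $v$, we have
$(v^Tr)^2=(v^T\bH z)^2\le w\,v^T\bH v$. So $\bH_0\succeq0$ and $\eta\ge0$. By
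Stein's identity, the gain is
\begin{equation}\label{eq:G}
G:=p-\bbE\|\hat\theta-\theta\|^2=\bbE[2\tr\bH-\|r\|^2]=\bbE[2q+2\eta-qw].
\end{equation}

We apply Stein's identity a second time, to the vector field $k(q)\,r$ with
\[
k(q)=\frac{2q}{1+q}.
\]
This field is positively homogeneous of degree one and locally Lipschitz away
from the origin, so it extends to a Lipschitz field on $\IR^p$. From
$\nabla w=2r$ and $\nabla\|r\|^2=2\bH r$ we get $\nabla q=2\bH_0r/w$, and hence
$r^T\nabla q\le2q\eta$. Since $k'>0$,
\[
\operatorname{div}(kr)=k(q+\eta)+k'\,r^T\nabla q\le kq+(k+2qk')\eta .
\]
Together with \eqref{eq:w}, this yields
\begin{equation}\label{eq:second}
0\ge\bbE\big[k(w-u_0u)-kq-(k+2qk')\eta\big].
\end{equation}
Adding \eqref{eq:G} and \eqref{eq:second},
\[
G\ge\bbE\big[(2-k)q+(k-q)w-ku_0u+(2-k-2qk')\eta\big].
\]
Our choice of $k$ satisfies
\[
(2-k)q=k,\qquad k-q=\frac{k(1-q)}2,\qquad 2-k-2qk'=\frac{2(1-q)}{(1+q)^2}.
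\]
Using $(1-q)w=u^2$ and completing the square, we obtain, for every $\theta$,
\begin{equation}\label{eq:master}
G\ge\bbE\left[\frac{q}{1+q}\Big\{2-u_0^2+(u-u_0)^2\Big\}
+\frac{2(1-q)}{(1+q)^2}\,\eta\right].
\end{equation}
If $u_0^2<2$, the integrand is positive almost everywhere. If $u_0^2=2$, it is
nonnegative, and it is positive almost everywhere near the origin, where
$u<u_0$. In both cases $G>0$.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}

\subsection{(i)}

\begin{proof}
If $\bX\Delta\gamma=0$, then $\bB\gamma$ is constant, and so is $\gamma$. Hence
$\bX$ has full column rank $p=J-1$. On its column space $\mathcal V$, the
formula $\rho(\bX b)=\sqrt\mu\,\|\bX|b|\|$ defines a norm, by
Proposition~\ref{prop:D}. Let $z$ and $\theta$ be the projections of $\bfy$ and
$\bff$ onto $\mathcal V$. Then $z\sim N(\theta,\sigma^2\bI)$ on $\mathcal V$,
and $\rho(\theta)^2=\mu s^2$. The least squares fit is $\bar y\one+z$, and
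\eqref{eq:red} gives $\bB\hat\gamma=\bar y\one+\hat\theta$. Therefore
\[
G:=\MSE(0,0)-\MSE(0,\mu)=p\sigma^2-\bbE\|\hat\theta-\theta\|^2,
\]
and Proposition~\ref{prop:norm} applies.
\end{proof}

\subsection{(ii)}

We keep the notation of Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:df}
If $0<\mu\le1$, then $\tr\bH\ge p\mu/(1+\mu)$ almost everywhere.
\end{lemma}

\begin{proof}
Write $\hat\theta=\bX\hat b$, and partition $\mathcal V$ into finitely many
measurable sets according to the support and signs of $\hat b$. Fix one such
set. Let $\bX_*$ consist of the columns in the support, let
$\bM_*=\bX_*^T\bX_*$, and let $\bS$ be the diagonal matrix of the nonzero signs.
Stationarity in these coordinates gives
\[
\hat\theta=\bX_*(\bM_*+\mu\bS\bM_*\bS)^{-1}\bX_*^Tz ,
\]
read as $0$ if the support is empty. Two Lipschitz maps that agree on a
measurable set have the same Jacobian almost everywhere on it. So on this set,
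almost everywhere,
\[
p-\tr\bH=\tr(\bI+\mu\bA)^{-1},\qquad \bA=\bM_*^{-1}\bS\bM_*\bS .
\]
The eigenvalues of $\bA$ are positive. Since $\bS\bA\bS=\bA^{-1}$, they are
invariant as a multiset under $a\mapsto1/a$. For $\mu\le1$,
\[
\frac1{1+\mu a}+\frac1{1+\mu/a}
=1+\frac{1-\mu^2}{1+\mu(a+1/a)+\mu^2}\le\frac2{1+\mu}.
\]
Summing over the at most $p$ eigenvalues gives $p-\tr\bH\le p/(1+\mu)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $\sigma=1$, and put $\chi=p\mu/(1+\mu)$ and $\delta=2-u_0^2\in[0,2]$. We
must show that $G\ge\delta\chi/4$.

Suppose first that $\chi\ge1$. By Stein's identity, \eqref{eq:sub} and
Lemma~\ref{lem:df},
\[
\bbE\|\hat\theta-\theta\|^2=\bbE(\varepsilon-r)^T(\hat\theta-\theta)
\le p-\bbE\tr\bH+\bbE[u(u_0-u)]\le p-\chi+u_0^2/4 .
\]
So $G\ge\chi-1/2\ge\chi/2\ge\delta\chi/4$.

Now suppose that $\chi<1$. Lemma~\ref{lem:df} gives
$2\eta\ge\delta\eta\ge\delta(\chi-q)$. The integrand in \eqref{eq:master} is
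then at least
\[
\delta\,\frac{q(1+q)+(1-q)(\chi-q)}{(1+q)^2}
=\delta\,\frac{\chi(1-q)+2q^2}{(1+q)^2}
\ge\delta\chi\,\frac{1-q+2q^2}{(1+q)^2}\ge\frac{\delta\chi}4 .
\]
The last step holds because $4(1-q+2q^2)-(1+q)^2=3(1-q)^2+4q^2$.
\end{proof}

\subsection{(iii)}

\begin{proof}
Let $f=\sum_j\gamma_jB_j$, where the entries of $b=\Delta\gamma$ are nonzero and
not all of one sign. Let $e$ be the sign vector of $b$, and put
$\bS=\operatorname{diag}(e)$ and $\bM=\bX^T\bX$. Near $\theta=\bX b$ we have
$\rho(v)^2=\mu v^T\bP v$, where $\bP=\bX\bM^{-1}\bS\bM\bS\bM^{-1}\bX^T$.

Fix the design, put $\mu=c\sigma^2/s^2$, and let $\sigma\to0$. For $z$ in a
fixed small neighborhood of $\theta$ and small $\mu$, the point
$(\bI+\mu\bP)^{-1}z$ is a local minimizer of the convex objective, so it equals
$\hat\theta$. The complement of the neighborhood has probability exponentially
small in $\sigma^{-2}$, and there $\|r\|\le\|z\|$ and $0\le\tr\bH\le p$. Hence
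\[
G=\bbE[2\sigma^2\tr\bH-\|r\|^2]
=\frac{c\sigma^4}{s^4}\big(2s^2\tr\bP-c\|\bP\theta\|^2\big)+o(\sigma^4).
\]
It suffices to find designs along which $s^2\tr\bP/\|\bP\theta\|^2\to1$.

Start from any design with $\bB$ of full column rank, and add $m$ points at $0$
and $m$ points at $1$. The matrix $\bM$ is the scatter matrix of the vectors
$v_i=(I_j(x_i)-\frac12)_{j=1}^p$, that is,
\[
\bM=\sum_iv_iv_i^T-\frac1n\Big(\sum_iv_i\Big)\Big(\sum_iv_i\Big)^T .
\]
The new vectors are $\pm\one/2$. So, with $t=m/2\to\infty$, we have
$\bM=t\one\one^T+O(1)$ and $\bS\bM\bS=t\,ee^T+O(1)$. Adding points can only
increase a scatter matrix, so $\bM^{-1}=O(1)$.

Let $\omega=e^T\bM^{-1}e$, and let $e_0\ne0$ be the projection of $e$ onto
$\one^\perp$. Since $e_0^T\bM e_0=O(1)$, the bound
$\omega\ge(e^Te_0)^2/(e_0^T\bM e_0)$ keeps $\omega$ away from zero. Finally,
\begin{gather*}
s^2=b^T\bS\bM\bS b=t\|b\|_1^2+O(1),\qquad
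\tr\bP=\tr(\bM^{-1}\bS\bM\bS)=t\omega+O(1),\\
\|\bP\theta\|^2=(\bS\bM\bS b)^T\bM^{-1}(\bS\bM\bS b)=t^2\|b\|_1^2\,\omega+O(t).
\end{gather*}
The ratio therefore tends to $1$. For fixed $m$ it is continuous in the design,
so the points can be made distinct.
\end{proof}

\section{Proof of Proposition \ref{prop:ss}}

\subsection{(i)}

\begin{proof}
Put $\Phi=D^2/2$ and $\varphi(\bfy)=\Phi(\bT\bfy)$. The optimality condition for
\eqref{eq:red} is
\begin{equation}\label{eq:kkt}
(\bB^T\bB+\lambda\bOmega)\hat\gamma=\bB^T\bfy-\mu g_\mu,\qquad
g_\mu\in\partial\Phi(\hat\gamma).
\end{equation}
Hence $\bB\hat\gamma=\bQ\bfy-\mu\bT^Tg_\mu$. Comparing the objective at
$\hat\gamma$ and at $\bT\bfy$ shows that $D(\hat\gamma)\le D(\bT\bfy)$. By
\eqref{eq:sub}, $\|g_\mu\|\le C\|\bfy\|$ with $C$ free of $\mu$. In particular,
$\hat\gamma\to\bT\bfy$ as $\mu\downarrow0$.

Since $\bB\xi=\bfx$ and $\bOmega\xi=0$, we have $\bT\bfx=\xi$. So each entry of
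$\Delta\bT\bfy$ is a nonzero linear functional of $\bfy$, and is almost surely
nonzero. Thus $\Phi$ is almost surely smooth near $\bT\bfy$, and
$\bT^Tg_\mu\to\nabla\varphi(\bfy)$. By dominated convergence,
\[
\MSE(\lambda,\mu)=\MSE(\lambda,0)
-2\mu\,\bbE[(\bQ\bfy-\bff)^T\nabla\varphi(\bfy)]+o(\mu).
\]
We have $\nabla F(\bff)=\bbE\nabla\varphi(\bfy)$, and differentiating the
Gaussian density gives
$\sigma^2\nabla^2F(\bff)=\bbE[\nabla\varphi(\bfy)\varepsilon^T]$. So the
expectation in the display equals $\Gamma$.
\end{proof}

\subsection{(ii)}

\begin{proof}
Let $Z^2=\bbE D(\bT\bfy)^2=2F(\bff)$. As $F$ is even and convex,
$Z\ge\sigma\nu_0$. Here $\nu_0>0$, because
$D(\bT\bfx)=\|\bfx-\bar x\one\|>0$. The hypothesis gives $\sigma\nu_0>s_1$.
Define
\[
\tau_\alpha=\sigma^2\tr[\bQ^\alpha\nabla^2F(\bff)]
=\bbE[(\bT\bQ^\alpha\varepsilon)^T\nabla\Phi(\bT\bfy)].
\]
The range of $\bQ$ is the column space of $\bB$, so $\bT\bQ^0=\bT$. By
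\eqref{eq:sub} and the Cauchy--Schwarz inequality,
\[
\tau_0\ge Z(Z-s_1),\qquad \tau_{-1/2}\le\sigma\nu_1Z,\qquad
\Gamma\ge\tau_1-s_2Z .
\]
Since $\nabla^2F\succeq0$, H\"older's inequality in an eigenbasis of $\bQ$ gives
$\tau_0^3\le\tau_{-1/2}^2\tau_1$. Therefore
\[
\frac{\tau_1}Z\ge\frac{(\sigma\nu_0-s_1)^3}{\sigma^2\nu_1^2}
\ge\frac{\nu_0^2(\sigma\nu_0-3s_1)}{\nu_1^2}>s_2 . \qedhere
\]
\end{proof}

\subsection{(iii)}

\begin{proof}
For $\bfy$ near $\bff$ the vector $\bT\bfy$ is increasing, so
$\varphi(\bfy)=\frac12\|(\bQ-\one\one^T/n)\bfy\|^2$. By dominated convergence,
as $\sigma\to0$,
\[
\Gamma\to-\bff^T(\bI-\bQ)\nabla\varphi(\bff)=-\bff^T\bQ^2(\bI-\bQ)\bff .
\]
The limit is negative, because $0\preceq\bQ\preceq\bI$ and
$\bQ(\bI-\bQ)\bff\ne0$.
\end{proof}

\section{Proof of Proposition \ref{prop:oracle}}

\begin{lemma}\label{lem:haar}
Let $\zeta\sim N(0,\bI_n)$ and $K>0$. There is a random variable $\Xi\ge0$ with
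$\bbE\Xi^2\le1+L(2+4K)$ such that
\[
\zeta^T\bB\delta\le\Xi\,\|\bB\delta\|+6\sqrt{L/K}\,D(\delta)
\qquad\text{for all }\delta\in\IR^J .
\]
\end{lemma}

\begin{proof}
Put $m_l=n2^{-l}$, and let $A_{l,i}$ be the set of integers in
$((i-1)m_l,im_l]$, for $1\le i\le2^l$. Consider the levels
$0\le l<\lceil\log_2n\rceil$. There are at most $L$ of them, and at these levels
$|A_{l,i}|\le2m_l$. Each $A_{l,i}$ splits into two sets of level $l+1$. If both
are nonempty, let $\psi$ be a unit vector that is supported on $A_{l,i}$, is
constant on each part, and sums to zero. These vectors and $\one/\sqrt n$ form
an orthonormal basis of $\IR^n$.

Give the constant vector the threshold $0$, and give $\psi$ the threshold
\[
t_\psi=2\sqrt{\log_+(k/K)},\qquad k=\min(i-1,2^l-i).
\]
Let $\Xi^2=\sum(|\psi^T\zeta|-t_\psi)_+^2$, summed over the whole basis. Each
term has mean at most $e^{-t_\psi^2/2}$, which is $\min(1,K^2/k^2)$ for
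nonconstant $\psi$. Each $k$ occurs at most twice per level, and
$\sum_{k\ge0}\min(1,K^2/k^2)\le1+2K$. This proves the bound on $\bbE\Xi^2$. With
$h=\bB\delta$,
\[
\zeta^Th\le\Xi\|h\|+\sum t_\psi|\psi^Th| .
\]

To bound the last sum, let $V=\bX|\Delta\delta|$. Then $\|V\|=D(\delta)$, and
$|h_{j+1}-h_j|\le V_{j+1}-V_j$ because the columns of $\bX$ are non-decreasing.
Subtracting the midrange of $h$ on $A_{l,i}$ gives
\[
|\psi^Th|\le\sqrt{m_l/2}\sum_{j:\ j,\,j+1\in A_{l,i}}(V_{j+1}-V_j).
\]
Let $d_j=\min(j,n-j)$. At each level at most one set contains both $j$ and
$j+1$, and that set has $k\le d_j/m_l$. Put $a_l=d_j/(Km_l)$. The total weight
on $V_{j+1}-V_j$ is then at most
\[
\sqrt{\frac{2d_j}K}\sum_l\sqrt{\frac{\log_+a_l}{a_l}}
\le\sqrt{\frac{2d_j}K}\Big(e^{-1/2}+\frac{\sqrt{2\pi}}{\log2}\Big)
\le6\sqrt{\frac{d_j}K}.
\]
Here we used that the numbers $\log a_l$ are spaced by $\log2$, and that
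$\sqrt v\,e^{-v/2}$ is unimodal on $[0,\infty)$, with maximum $e^{-1/2}$ and
integral $\sqrt{2\pi}$. Finally, $d_0=d_n=0$, so summation by parts gives
\[
\sum_{j=1}^{n-1}\sqrt{d_j}\,(V_{j+1}-V_j)
\le\|V\|\Big\{\sum_{j=1}^n\big(\sqrt{d_j}-\sqrt{d_{j-1}}\big)^2\Big\}^{1/2}.
\]
Since $(\sqrt j-\sqrt{j-1})^2\le\int_{j-1}^j(4v)^{-1}dv$ for $j\ge2$, the sum in
braces is at most $2+\frac12\log(n/2)\le L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Fix $\gamma$, and put $h=\bB(\hat\gamma-\gamma)$, $S=D(\gamma)$,
$\hat S=D(\hat\gamma)$ and $\beta=6\sigma\sqrt{L/K}$. Take the inner product of
\eqref{eq:kkt} with $\hat\gamma-\gamma$. Using \eqref{eq:sub} and
$\hat\gamma^T\bOmega(\gamma-\hat\gamma)\le\gamma^T\bOmega\gamma/4$, we get
\[
\|\bB\hat\gamma-\bff\|^2\le\|\bB\gamma-\bff\|^2
+\frac\lambda2\gamma^T\bOmega\gamma
+\big\{2\varepsilon^Th-\|h\|^2+2\mu\hat S(S-\hat S)\big\}.
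\]
By Lemma~\ref{lem:haar}, the term in braces is at most
\begin{align*}
\sigma^2\Xi^2+2\beta(S+\hat S)+2\mu\hat S(S-\hat S)
&\le\sigma^2\Xi^2+2\beta S+\frac{(\beta+\mu S)^2}{2\mu}\\
&\le\sigma^2\Xi^2+\frac{2\beta^2}\mu+2\mu S^2 .
\end{align*}
Choose $K=\sqrt{18/\mu}$. The first two terms then have total mean at most
$\sigma^2(1+2L+8L\sqrt{18/\mu})\le\sigma^2L(3+34/\sqrt\mu)$, which proves the
first claim.

For \eqref{eq:gain}, take $\gamma=\bT\bff$. Then
$\lambda\gamma^T\bOmega\gamma=\bff^T\bQ(\bI-\bQ)\bff$, while
$\MSE(\lambda,0)=\|(\bI-\bQ)\bff\|^2+\sigma^2\tr\bQ^2$. It remains to note that
\[
\inf_{\mu>0}\big\{2\mu s_1^2+34\sigma^2L/\sqrt\mu\big\}
=3\cdot578^{1/3}(\sigma^2Ls_1)^{2/3}\le25(\sigma^2Ls_1)^{2/3}.
\]
For $s_1>0$ the infimum is attained at $\mu=[17\sigma^2L/(2s_1^2)]^{2/3}$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

Number the knot intervals $1,\ldots,R$, so that $B_j$ vanishes outside the
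intervals $j-3,\ldots,j$. The \emph{bump} of height $t$ on the run of intervals
$a+1,\ldots,a+8\ell$ is $t\sum_{j=a+4}^{a+8\ell}B_j$. It takes values in
$[0,t]$, vanishes outside the run, and equals $t$ on at least
$8\ell-6\ge2\ell$ intervals. Its squared norm on the design thus lies between
$2\ell mt^2$ and $8\ell mt^2$. Its coefficient vector has two nonzero
differences, both of size $t$ and with index at most $a+8\ell$. Since centering
does not increase the norm,
\begin{equation}\label{eq:Dbound}
D(\gamma)\le\Big\|\sum_j|(\Delta\gamma)_j|\,(1-I_j(x_i))_{i=1}^n\Big\| .
\end{equation}
Here $0\le1-I_j\le1$, and $1-I_j$ vanishes beyond the first $j$ intervals.

\subsection{(i)}

\begin{proof}
Put $\Lambda=\lfloor\frac13\log_2R\rfloor-3$ and
$\kappa=\lfloor\{s^2/(48\sigma^2\Lambda)\}^{1/3}\rfloor$. For large $J_0$ we
have $\Lambda\ge1$, $\Lambda\asymp\log J$ and $1\le\kappa\le R^{2/3}$. In
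particular, $8\kappa2^\Lambda\le R$. For $0\le k<\Lambda$, divide the intervals
$8\kappa2^k+1,\ldots,16\kappa2^k$ into $\kappa$ runs with $\ell=2^k$. On each
run place a bump of height $t_k=\sigma(8\cdot2^km)^{-1/2}$. These
$\kappa\Lambda$ bumps are orthogonal, with norms in $[\sigma/2,\sigma]$.

Let $e_k$ be the indicator of the first $16\kappa2^km$ design points, scaled to
unit norm. Then $e_k^Te_{k'}=2^{-|k-k'|/2}$, and these inner products sum to at
most $6$ over $k'$. By \eqref{eq:Dbound}, the sum of any subset of the bumps has
\[
D(\gamma)^2\le\Big\|\sum_k2\kappa\sigma\sqrt{2\kappa}\,e_k\Big\|^2
\le48\kappa^3\sigma^2\Lambda\le s^2 ,
\]
so it belongs to $\mathcal F(s)$. Under the uniform prior on subsets, the
coordinates along the bumps form $\kappa\Lambda$ independent Gaussian two-point
problems, each with separation at least $\sigma/2$ and at most $\sigma$. Each
has Bayes risk at least an absolute constant times $\sigma^2$. The minimax risk
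is therefore at least a constant times
$\sigma^2\kappa\Lambda\asymp(\sigma^2s\log J)^{2/3}$.
\end{proof}

\subsection{(ii)}

\begin{proof}
Put $k=\lfloor s/(8\sigma)\rfloor\in[1,R/8]$ and
$\ell=\lfloor R/(8k)\rfloor\ge R/(16k)$. Take $k$ bumps of height
$s/(2\sqrt n)$ on disjoint runs of $8\ell$ intervals. Each belongs to
$\mathcal F(s)$ by \eqref{eq:Dbound}, and has squared norm at least
$s^2/(32k)\ge2k\sigma^2$. Let $v_1,\ldots,v_k$ be the normalized bumps, and put
$a_i=v_i^T\bA v_i$. The risk of $\bA\bfy$ is
$\|(\bI-\bA)\bff\|^2+\sigma^2\tr(\bA^T\bA)$. Its average over the $k$ bumps is
at least
\[
\sigma^2\sum_{i=1}^k\big\{2(1-a_i)^2+a_i^2\big\}\ge\frac23k\sigma^2
\ge\frac{\sigma s}{24}. \qedhere
\]
\end{proof}

\end{document}
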